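\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Het}{\mathrm{Het}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}

\title{The Larger Difference: How Far Difference-in-Means Splitting Criteria
Can Locate Change Points under Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal forests and the interpretable causal forests of Ihlo and Behr score a
split by the child sizes and by three difference-in-means estimates, one for
the parent and one for each child. We ask which criteria of this form split at
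the true thresholds, at the population level and with uniform features. With
one change point, no function of the heterogeneity and bias criteria of Ihlo
and Behr succeeds in every model. The larger of two weighted child--parent
contrasts succeeds whenever there is heterogeneity or bias to detect. This
criterion is essentially forced: any criterion that succeeds for all
propensities, and reduces to the variance criterion when the bias criterion
vanishes, equals it whenever the parent estimate lies strictly between the
child estimates. The choice affects accuracy. For every $K>1$ there are models
with additive outcomes in which the new criterion halves the confounding bias
with $\ell$ leaves, while forests using either existing criterion need more
than $\ell^K$ leaves in some tree. For $K<3$ the propensity can be arbitrarily
close to $1/2$; larger $K$ uses a rare treatment. With two change points, no
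criterion of this form always succeeds. For every criterion satisfying mild
regularity conditions, exact recovery can then take at least $2^d$ leaves,
although least squares splitting needs at most $2d+1$.
\end{abstract}

\emph{Keywords:} causal trees, splitting criteria, confounding, change points,
lower bounds

\section{Introduction}
A causal tree is read through its splits. A node that divides patients at age
sixty suggests that something changes at sixty. A minimal requirement for this
reading is that, with unlimited data and a single jump in the model, the tree
cuts at the jump. Regression trees meet this requirement. It is more delicate
for causal trees in observational studies, because the difference-in-means
estimate of a node need not be an average of the estimates of its children.

\citet{ihlo} turn this discrepancy into a splitting rule. Their interpretable
causal forest (IntCF) maximizes $\max(\Het,\Bias)$, where $\Het$ is the variance
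of the child estimates and $\Bias$ is the squared change in the average
estimate. They decompose a change point model into two components. On one,
$\Bias$ has a global maximum at the change point. On the other, $\Het$ has a
local maximum there (their Theorem~6). The algorithm does not see these
components separately, so this leaves open where it splits.

We study how far such a guarantee can be extended, allowing \emph{any} function
of the relative child sizes and the three estimates as the criterion. At the
population level, with uniform features, we obtain four results.
\begin{enumerate}
\item The criterion
\begin{equation}\label{eq:sample}
 \widehat\Phi^*=\max\Bigl\{\frac{n_L}{n_R}(\hat\tau_L-\hat\tau_P)^2,\;
 \frac{n_R}{n_L}(\hat\tau_R-\hat\tau_P)^2\Bigr\}
\end{equation}
locates every single change point that carries heterogeneity or bias
(Theorem~\ref{thm:positive}). Here $P,L,R$ denote the parent and its children,
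and $n_L,n_R$ are the child sizes.
\item Every criterion with this property is tied to \eqref{eq:sample}, in the
sense stated in the abstract. In particular, none is differentiable, and none
is a function of $\Het$ and $\Bias$ (Theorem~\ref{thm:unique}).
\item Using IntCF instead can raise the number of leaves needed to halve the
bias to any power below three under nearly perfect overlap, and to any power
when treatment is rare. Averaging trees does not help (Theorem~\ref{thm:cost}).
\item No criterion extends the guarantee to two change points
(Theorem~\ref{thm:two}). For regular criteria, this can make exact trees
exponentially larger than necessary (Theorem~\ref{thm:exp}).
\end{enumerate}

\subsection{Previous Results on the Location of Splits}
Standard impurity criteria attain their optimum at the boundary of a
homogeneous segment \citep{fayyad,elomaa}. The same holds for the statistic
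used in binary segmentation, for any number of change points \citep{venkatraman}.
\citet{koemen} shows that, for a mixture of two regimes, all mean-embedding
criteria that distinguish the regimes rank thresholds identically. In these
results, node summaries are linear in the node distribution. A difference in
means loses this property when the propensity varies.

The variance criterion for causal trees comes from \citet{athey} and
\citet{wager}. \citet{cattaneo} prove lower bounds for such trees in randomized
experiments, where sampling noise causes very unbalanced splits. The failures
studied here persist with infinite data. \citet{yi} recover thresholds of the
propensity with forests of stumps, using fitted outcome regressions and
balancing weights. Their rule uses more information than the criteria
considered here, as does that of \citet{grf}.

Some of our ideas have precedents. Scoring a split by its more remarkable child
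resembles the one-sided criteria of \citet{buja}. Entropy lower bounds for trees
in additive models appear in \citet{tan}. \citet{blanc} construct functions on
which greedy trees are exponentially too large, because features are queried in
a poor order. In our construction the loss comes from the thresholds.

\subsection{Missing the Change Point: an Illustrative Example}
Let $X$ be uniform on $[0,1]$, and let both potential outcomes equal
$\ind{X\le0.05}$, so that treatment has no effect. The propensity is $3/4$ on
$[0,0.05]$ and $1/4$ elsewhere. The difference in means at the root is
$38/319\approx0.119$.

\begin{table}[ht]
\centering
\begin{tabular}{l|rrrrr}
\toprule
Threshold & $\tau_L$ & $\tau_R$ & $\Het$ & $\Bias$ & $\Phi^*$\\
\midrule
$0.05$ (true) & $0$ & $0$ & $0$ & $0.0142$ & $\mathbf{0.270}$\\
$0.15$ & $16/35$ & $0$ & $\mathbf{0.0266}$ & $0.0026$ & $0.080$\\
\bottomrule
\end{tabular}
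\caption{Population statistics of two candidate splits.}\label{tab:example}
\end{table}

As Table~\ref{tab:example} shows, the true threshold removes all bias. IntCF
nevertheless prefers $0.15$, which creates a subgroup with a spurious effect of
$16/35$. This is compatible with the theorem of Ihlo and Behr: $\Bias$ does peak
at $0.05$, but $\Het$ has a higher peak elsewhere. The population version
$\Phi^*$ of \eqref{eq:sample} selects $0.05$.

\subsection{Outline of Paper}
Section~\ref{sec:prelim} defines the models and criteria.
Section~\ref{sec:one} treats one change point, and Section~\ref{sec:lower}
contains the lower bounds for trees and forests. Section~\ref{sec:discussion}
discusses the scope of the results. The proofs are collected in the appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Potential Outcomes and Step Models}
We observe features $X$, a binary treatment $T$ and the outcome $Y=Y^T$.
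Throughout, $X$ is uniform on $[0,1]^d$, the potential outcomes are bounded, and
they are independent of $T$ given $X$. The propensity $p(x)=P(T=1\mid X=x)$ lies
in $[\epsilon,1-\epsilon]$ for some $\epsilon>0$, which may depend on the model.
We write $m_a(x)=\E[Y\mid X=x,T=a]$ and $\tau=m_1-m_0$.

In a \emph{step model}, $(p,m_0,m_1)$ depends on $x$ only through finitely many
indicators $\ind{x_j\le\gamma_{j,i}}$. The $\gamma_{j,i}$ are its
\emph{thresholds}. A \emph{change point model} is a step model with $d=1$ and
one threshold $\gamma\in(0,1)$. This is the model of \citet{ihlo}.

A node $e$ is a box of positive volume, and $f_e$ denotes the average of a
function $f$ over it. The population difference in means is
\begin{equation}\label{eq:dim}
 \bar\tau(e)=\frac{(pm_1)_e}{p_e}-\frac{((1-p)m_0)_e}{1-p_e}
 =\frac{\Cov(T,Y\mid X\in e)}{\Var(T\mid X\in e)}.
\end{equation}

\subsection{Splitting Criteria and Trees}
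Consider an axis-aligned split that sends a fraction $k\in(0,1)$ of a node to
the left. Let $\tau_P,\tau_L,\tau_R$ be the values of $\bar\tau$ at the parent
and the children. A \emph{criterion} is an arbitrary real function $\Phi$ of
$(k,\tau_P,\tau_L,\tau_R)$. We use the equivalent coordinates $(k,\tau_P,u,v)$,
where
\[
 u=\sqrt{\frac{k}{1-k}}\,(\tau_L-\tau_P),\qquad
 v=\sqrt{\frac{1-k}{k}}\,(\tau_P-\tau_R).
\]
When the model, node and feature are fixed, we write $u(k),v(k),\Phi(k)$.
Up to a factor that is constant within the node, the criteria of Ihlo and Behr
are
\begin{equation}\label{eq:hb}
\begin{aligned}
 \Het&=k(1-k)(\tau_L-\tau_R)^2=\bigl((1-k)u+kv\bigr)^2,\\
 \Bias&=\bigl(\tau_P-k\tau_L-(1-k)\tau_R\bigr)^2=k(1-k)(v-u)^2.
\end{aligned}
\end{equation}
Causal forest uses $\Het$, and IntCF uses $\max(\Het,\Bias)$. We define the
\emph{maximum criterion} $\Phi^*=\max(u^2,v^2)$. Then
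\begin{equation}\label{eq:edge}
 \Het+\Bias=(1-k)u^2+kv^2\le\Phi^*\le Ck(1-k),
\end{equation}
where $C$ depends only on $\epsilon$ and the outcome bound. To see the last
inequality, note that the left child holds a fraction at most $k/\epsilon$ of
each treatment arm. Removing it changes each arm mean by $O(k)$. Hence
$\tau_R-\tau_P=O(k)$, and likewise $\tau_L-\tau_P=O(1-k)$.

A change point model is \emph{visible} if $(u(\gamma),v(\gamma))\ne(0,0)$.
Equivalently, $\tau$ is non-constant or $\tau_P\ne\E\tau(X)$. A criterion is
\emph{localizing} if, in every visible change point model,
$\Phi(\gamma)>\Phi(k)$ for all $k\ne\gamma$.

A criterion is \emph{regular} if it is continuous, is positive whenever
$\tau_L\ne\tau_R$, and satisfies $0\le\Phi\le C\Phi^*$ for some constant $C$.
Examples are $\Het$, $\max(\Het,\Bias)$, $\Het+\Bias$ and $\Phi^*$. For such a
criterion, the \emph{$\Phi$-tree} splits each node at a maximizer over all
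features and all $k$, and stops if the maximum is zero. Ties go to the smallest
feature index and then to the smallest $k$. Continuity and \eqref{eq:edge}
ensure that this is well defined. A \emph{subtree} is a finite tree obtained by
stopping early. It predicts $\bar\tau(e)$ on each leaf $e$, and it is
\emph{exact} if this prediction equals $\tau$ almost everywhere. Null sets are
ignored when nodes are compared.

\section{Criteria that Locate One Change Point}\label{sec:one}
\subsection{Moving a Split away from the Change Point}
The following lemma describes how the statistics of a wrong split are related
to those of the true split. Put
$\rho(k,k')=\exp(-\frac12|\logit k-\logit k'|)$.

\begin{lemma}\label{lem:move}
Let $d=1$ and $k\ne\gamma$. Suppose that $(p,m_0,m_1)$ is constant on the side
of $\gamma$ that contains $k$, and write $(u,v)=(u(\gamma),v(\gamma))$. There
are $\lambda,\lambda'>0$ with $\lambda+\lambda'\le1$ such that
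\begin{equation}\label{eq:move}
 (u(k),v(k))=\rho(\gamma,k)\cdot
 \begin{cases}(\lambda u+\lambda'v,\;v),&k>\gamma,\\
 (u,\;\lambda v+\lambda'u),&k<\gamma.\end{cases}
\end{equation}
Conversely, any $\gamma\ne k$ in $(0,1)$, any real $\tau_P,u,v$, and any
$\lambda,\lambda'>0$ with $\lambda+\lambda'<1$ occur together in some change
point model.
\end{lemma}

Moving the split thus replaces one coordinate by a point of the convex hull of
$\{0,u,v\}$ and then shrinks both coordinates. A weighted average of $u^2$ and
$v^2$ can increase in this process, but their maximum cannot.

\subsection{The Maximum Criterion}
\begin{theorem}\label{thm:positive}
In every change point model,
\begin{equation}\label{eq:margin}
 \Phi^*(k)\le e^{-|\logit k-\logit\gamma|}\,\Phi^*(\gamma),\qquad 0<k<1.
\end{equation}
In particular, $\Phi^*$ is localizing. In a step model with at most one
threshold per feature, every split of the $\Phi^*$-tree is at a threshold. In a
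step model with $m$ thresholds in total, the $\Phi^*$-tree has depth at most $m$.
\end{theorem}

The margin \eqref{eq:margin} does not depend on the overlap, and it is attained
when $p$ is constant. The statements about step models allow arbitrary
interactions and any number of confounders.

In a change point model, $\Het(\gamma)=\Var\tau(X)$ and
$\Bias(\gamma)=(\tau_P-\E\tau(X))^2$. So if $\Phi^*$ chooses the split, the two
statistics of Ihlo and Behr have exactly their intended meaning in this model.
If $\Bias(\gamma)=0$, then $\Het(\gamma)=\Phi^*(\gamma)$. Combining
\eqref{eq:edge} with \eqref{eq:margin} therefore makes the local maximum in
their Theorem~6 global.

\begin{corollary}
In a change point model with non-constant $\tau$ and $\tau_P=\E\tau(X)$, the
unique global maximizer of $\Het$ is $\gamma$.
\end{corollary}

The sample criterion attains the usual rate for estimating a jump location
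\citep[compare][]{chan}, without a minimum child size.

\begin{proposition}\label{prop:rate}
Draw $N$ independent observations from a fixed visible change point model. Let
$\hat k$ maximize \eqref{eq:sample} over all thresholds for which both children
contain both treatment arms. Then $\hat k-\gamma=O_p(1/N)$.
\end{proposition}

\subsection{Uniqueness of the Maximum Criterion}
The converse part of Lemma~\ref{lem:move} leaves little freedom to a localizing
criterion. The next result assumes no continuity, homogeneity or symmetry.

\begin{theorem}\label{thm:unique}
Let $\Phi$ be localizing.
\begin{enumerate}
\item If $u',v'>0$ and $\max(u',v')<\rho(k,k')\max(u,v)$, then for every $t$ and
either sign $\sigma\in\{-1,1\}$,
\[
 \Phi(k,t,\sigma u,\sigma v)>\Phi(k',t,\sigma u',\sigma v').
\]
\item Suppose that $\Phi=\Het$ on splits with $\Bias=0$. Then $\Phi\ge\Phi^*$
everywhere, and $\Phi=\Phi^*$ whenever $\tau_P$ lies strictly between $\tau_L$
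and $\tau_R$.
\item $\Phi$ is not a function of $(k,\tau_P,\Het,\Bias)$.
\item For no $(k,t)$ is $\Phi(k,t,\cdot,\cdot)$ differentiable on all of
$(0,\infty)^2$.
\end{enumerate}
\end{theorem}

\begin{remark}
Uniqueness in part~2 fails for splits with $uv<0$. These display a form of
Simpson's paradox, as both child estimates lie on the same side of the parent
estimate. Indeed, $(\max(0,u,v)-\min(0,u,v))^2$ is localizing by
\eqref{eq:move}. It equals $\Phi^*$ when $uv\ge0$ and exceeds it when $uv<0$.
\end{remark}

The proof of Theorem~\ref{thm:unique} uses models with arbitrarily poor overlap.
Continuous combinations of $\Het$ and $\Bias$ already fail under arbitrarily
good overlap.

\begin{proposition}\label{prop:overlap}
Fix distinct $p_A,p_B\in(0,1)$, and let $F$ be continuous on $[0,\infty)^2$.
There is a visible change point model with propensities in $\{p_A,p_B\}$ in
which $\gamma$ is not the unique maximizer of $F(\Het,\Bias)$.
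\end{proposition}

\section{Lower Bounds for Trees and Forests}\label{sec:lower}
\subsection{The Cost of Misplaced Thresholds}
A later split may repair a misplaced threshold. With many confounders, however,
the wasted splits multiply the size of the tree. Consider the model
\begin{equation}\label{eq:additive}
 m_0(x)=m_1(x)=S(x):=\sum_{j=1}^d\ind{x_j\le\gamma},\qquad
 \logit p(x)=c+\beta S(x),\quad\beta>0.
\end{equation}
Here $\tau=0$. The \emph{average bias} of a prediction function $\hat\tau$ is
therefore $\E\hat\tau(X)$. Without any split, it equals
$b_0=\bar\tau([0,1]^d)>0$.

A \emph{$\Phi$-forest} is an average of finitely many finite trees, with leaf
predictions \eqref{eq:dim}, in which each split maximizes $\Phi$ along the
feature it uses. The choice of features and the stopping rule are arbitrary. In
particular, random feature subsets are allowed.

\begin{theorem}\label{thm:cost}
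For every $K>1$ there are arbitrarily large $\ell$ and corresponding models
\eqref{eq:additive} with the following properties.
\begin{enumerate}
\item Some subtree of the $\Phi^*$-tree has at most $\ell$ leaves and absolute
average bias at most $b_0/2$.
\item For every criterion with $\Het\le\Phi\le\Het+\Bias$, every $\Phi$-forest
with at most $\ell^K$ leaves per tree has average bias greater than $b_0/2$.
\end{enumerate}
If $K<3$, then $p$ can be taken uniformly as close to $1/2$ as desired. For
general $K$, any fixed $\beta>0$ with $e^\beta\ge K-2$ can be used, with $c$
sufficiently negative depending on $d$.
\end{theorem}

Part~2 covers causal forest, IntCF and the mean squared change in prediction
$\Het+\Bias$. The exponent three reflects the location of their splits: for weak
confounding and small $\gamma$, they cut near $3\gamma$.

\subsection{Two Change Points}
Theorem~\ref{thm:positive} places all splits correctly when each feature has one
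threshold. No criterion does so for two. Consider the following model on the
thirds of $[0,1]$:
\begin{equation}\label{eq:three}
 p=(\tfrac14,\tfrac34,\tfrac12),\qquad m_0=(0,30,-15),\qquad m_1=(1,10,-16).
\end{equation}
The treatment effect is $(1,-20,-1)$, with large jumps at $1/3$ and $2/3$.

\begin{theorem}\label{thm:two}
In model \eqref{eq:three}, every localizing criterion satisfies
\[
 \Phi(\tfrac12)>\max\{\Phi(\tfrac13),\Phi(\tfrac23)\}.
\]
Thus every criterion either fails to single out the change point in some visible
change point model, or is maximized at neither change point of \eqref{eq:three}.
\end{theorem}

The obstruction comes from discarding the two arm means and keeping only their
difference. For comparison, the \emph{least squares tree} is grown like a
$\Phi$-tree, but maximizes the decrease in the squared error of predicting $Y$
by its mean within each node and arm
\citep[see][Definition~2]{cattaneo}. It has the same leaf predictions
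\eqref{eq:dim} and needs no propensity model either.

\begin{theorem}\label{thm:exp}
Let $\Phi$ be regular, $d\ge1$ and $\delta>0$. There is a step model on
$[0,1]^d$, with at most two thresholds per feature and $|p-1/2|<\delta$, such that
\begin{enumerate}
\item the least squares tree is exact and has at most $2d+1$ leaves;
\item no subtree of the $\Phi$-tree with fewer than $2^d$ leaves is exact.
\end{enumerate}
\end{theorem}

In any model with two thresholds per feature, the $\Phi^*$-tree has at most
$4^d$ leaves by Theorem~\ref{thm:positive}.

\section{Discussion}\label{sec:discussion}
\subsection{Summary}
Three difference-in-means estimates and the child sizes suffice to locate one
visible change point, but not two. In the first case, the criterion must behave
like $\max(u^2,v^2)$ in the sense of Theorem~\ref{thm:unique}. This suggests a
small change to IntCF: choose the split by \eqref{eq:sample}, and keep $\Het$
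and $\Bias$ for describing it. No further node statistics are needed. A
guarantee for two thresholds per feature requires a score that uses more
information, such as the separate arm means.

\subsection{Limitations and Future Work}
Apart from Proposition~\ref{prop:rate}, our results are at the population level,
and we have not compared the criteria in simulations. Correct thresholds do not
imply that all structure is found, since an interaction can be invisible along
every single feature. The effects in Theorem~\ref{thm:exp} shrink from one level
of the construction to the next. That theorem therefore concerns exact recovery,
whereas Theorem~\ref{thm:cost} concerns a fixed relative accuracy. We do not
know whether arbitrary exponents in Theorem~\ref{thm:cost} are possible under a
fixed overlap bound. Finally, we have not analyzed the validation step of Ihlo
and Behr, which reassesses the contributions of splits but does not move them.

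\appendix
\section{Proofs}
\subsection{Proofs of Section~\ref{sec:one}}

\begin{proof}[Proof of Lemma~\ref{lem:move}]
The reflection $x\mapsto1-x$ maps $(k,u,v)$ to $(1-k,-v,-u)$, so we may assume
$k>\gamma$. Let $P_A$ and $P_B$ be the laws of $(T,Y)$ given $X\le\gamma$ and
$X>\gamma$. Under the mixture $zP_A+(1-z)P_B$, put
\[
 W(z)=\Var_z(T),\qquad D(z)=\Cov_z(T,Y)-\tau_PW(z).
\]
By \eqref{eq:dim}, the difference in means of this mixture is
$\tau_P+D(z)/W(z)$. The function $D$ is a polynomial of degree at most two, with
\[
 D(\gamma)=0,\qquad D(1)=W(1)\sqrt{\tfrac{1-\gamma}{\gamma}}\,u,\qquad
 D(0)=-W(0)\sqrt{\tfrac{\gamma}{1-\gamma}}\,v.
\]
These three values determine it:
\[
 D(z)=\frac{z-\gamma}{\sqrt{\gamma(1-\gamma)}}
 \bigl(zW(1)u+(1-z)W(0)v\bigr).
\]
In the left child of the split at $k$, the means of $T$, $Y$ and $TY$ are those
of the mixture with weight $\theta=\gamma/k$. Since
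$\theta-\gamma=\gamma(1-k)/k$, we obtain
$u(k)=\rho(\gamma,k)(\lambda u+\lambda'v)$ with
\begin{equation}\label{eq:lambda}
 \lambda=\frac{\theta W(1)}{W(\theta)},\qquad
 \lambda'=\frac{(1-\theta)W(0)}{W(\theta)}.
\end{equation}
Both numbers are positive, and $\lambda+\lambda'\le1$ because $W$ is concave.
The value $\tau_R$ is the same at $k$ and at $\gamma$, so
$v(k)=\rho(\gamma,k)v$.

For the converse, let $\theta=\gamma/k$ and
\[
 Q(z)=z^2-\bigl(1+\theta\lambda-(1-\theta)\lambda'\bigr)z+\theta\lambda.
\]
Then $Q(0)=\theta\lambda>0$, $Q(1)=(1-\theta)\lambda'>0$ and
$Q(\theta)=\theta(1-\theta)(\lambda+\lambda'-1)<0$. So $Q$ has roots
$0<z_0<\theta<z_1<1$, with
\[
 z_0z_1=\theta\lambda,\qquad(1-z_0)(1-z_1)=(1-\theta)\lambda'.
\]
Write $\theta=\pi z_1+(1-\pi)z_0$ with $\pi\in(0,1)$. On the left and right of
$\gamma$, use the propensities
\[
 p_A=\frac{\pi z_1}{\theta}=1-\frac{(1-\pi)z_0}{\theta},\qquad
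 p_B=\frac{\pi(1-z_1)}{1-\theta}=1-\frac{(1-\pi)(1-z_0)}{1-\theta}.
\]
Then $0<p_B<\pi<p_A<1$ and $\theta p_A+(1-\theta)p_B=\pi$. Thus
$W(\theta)=\pi(1-\pi)$, and \eqref{eq:lambda} returns the prescribed
$\lambda,\lambda'$.

The prescribed $(\gamma,\tau_P,u,v)$ determine the two values of $\tau$. Choose
any $m_0,m_1$, constant on each side, with this difference. Adding
$\alpha\ind{x\le\gamma}$ to both functions leaves $\tau$ unchanged and shifts
the root estimate by $\alpha\gamma(1-\gamma)(p_A-p_B)/W(\gamma)$. Since
$p_A\ne p_B$, some $\alpha$ gives the prescribed $\tau_P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
Inequality \eqref{eq:margin} follows from \eqref{eq:move}, since
$|\lambda u+\lambda'v|$ and $|\lambda v+\lambda'u|$ are at most $\max(|u|,|v|)$.

In a step model, fix a node and a feature $j$. Average $p$, $pm_1$ and
$(1-p)m_0$ over the other coordinates of the node. By \eqref{eq:dim}, this gives
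a univariate model with the same split statistics. Its jumps can only be at
thresholds of feature $j$ that are interior to the node. If there are none,
$\Phi^*$ vanishes along this feature. Otherwise, apply Lemma~\ref{lem:move} to
the smallest and the largest of them. It shows that a maximizer with positive
score lies in the closed interval between the two.

With one threshold per feature, the split is therefore at a threshold. In
general, each child has fewer interior thresholds than its parent, which bounds
the depth.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Let $Z_i=(T_i,1-T_i,T_iY_i,(1-T_i)Y_i)$, and put
$A_N(k)=N^{-1}\sum_iZ_i\ind{X_i\le k}$ and $A=\E A_N$. The function $A$ is
Lipschitz, and $A_N\to A$ uniformly by the Glivenko--Cantelli theorem. The sample
coordinates $\hat u(k),\hat v(k)$ are smooth functions of $(A_N(k),A_N(1))$
wherever both children contain both arms. The same functions of $(A(k),A(1))$
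give $u(k),v(k)$. Thus $(\hat u,\hat v)\to(u,v)$ uniformly on compact subsets of
$(0,1)$.

With probability tending to one, each arm has at least $\epsilon N/2$
observations. The argument for \eqref{eq:edge} then gives
$\widehat\Phi^*\le Cn_Ln_R/N^2$ for all candidates. This keeps $\hat k$ away from
the endpoints, and \eqref{eq:margin} gives $\hat k\to\gamma$ in probability.

Let $\hat w$ be the member of $\{\pm\hat u,\pm\hat v\}$ that is largest at
$\hat k$, and let $w$ be its population counterpart. With probability tending to
one, $\hat w(\hat k)\ge\hat w(\gamma)$ and $w(\gamma)=\Phi^*(\gamma)^{1/2}$. In
that case \eqref{eq:margin} gives $w(\hat k)-w(\gamma)\le-c_0|\hat k-\gamma|$
for a constant $c_0>0$. Put $E_N(k)=(A_N-A)(k)-(A_N-A)(\gamma)$. Apply the mean
value theorem to $\hat w(\hat k)-\hat w(\gamma)$ and to $w(\hat k)-w(\gamma)$.
The two gradients are $O_p(1)$ and differ by $o_p(1)$, so
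\begin{equation}\label{eq:basic}
 (c_0-o_p(1))\,|\hat k-\gamma|\le O_p(1)\,\|E_N(\hat k)\|.
\end{equation}
For a VC class with envelope $F$, the expected supremum of the centered sample
means is at most $C\|F\|_2/\sqrt N$ \citep[Theorem~2.14.1]{vw}. Hence
$\E\sup_{|k-\gamma|\le r}\|E_N(k)\|\le C\sqrt{r/N}$. Summing over dyadic values
of $r$ gives
\[
 \E\sup_{|k-\gamma|\ge M/N}\frac{\|E_N(k)\|}{|k-\gamma|}\le\frac{C'}{\sqrt M}.
\]
By \eqref{eq:basic} and Markov's inequality,
$\limsup_NP(|\hat k-\gamma|\ge M/N)\to0$ as $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
\emph{Part 1.} We take $\sigma=1$. The other case follows by negating all $u$
and $v$ coordinates below. Suppose that $\max(u,v)>0$. Every
$w\in(0,\max(u,v))$ can be written as $\lambda u+\lambda'v$ with
$\lambda,\lambda'>0$ and $\lambda+\lambda'<1$. By the converse in
Lemma~\ref{lem:move}, $\Phi$ therefore strictly decreases under each of the
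following moves, with $t$ fixed:
\[
\begin{aligned}
 (k,u,v)&\longmapsto(\tilde k,\ \rho(k,\tilde k)w,\ \rho(k,\tilde k)v),
 &&\tilde k>k,\\
 (k,u,v)&\longmapsto(\tilde k,\ \rho(k,\tilde k)u,\ \rho(k,\tilde k)w),
 &&\tilde k<k.
\end{aligned}
\]
Different moves may use different models, because $\Phi$ depends only on its
four arguments.

We move right, left and right, through the positions $k$, $k+\delta$,
$\min(k,k')-\delta$ and $k'$. The product $r$ of the three factors $\rho$ tends
to $\rho(k,k')$ as $\delta\downarrow0$. For small $\delta$, we can thus choose
$w$ with $\max(u',v')/r<w<\max(u,v)$. Omitting the accumulated factors, take the
three moves to be
\[
 (u,v)\longmapsto(w,v)\longmapsto(w,v'/r)\longmapsto(u'/r,v'/r).
\]
Each new coordinate is positive and below the current maximum, so each move is
allowed. Restoring the factor $r$ gives the endpoint $(k',u',v')$.

\emph{Part 2.} By \eqref{eq:hb}, the assumption says that $\Phi(k,t,w,w)=w^2$.
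Let $(u,v)\ne(0,0)$. By the choice of $\sigma$, we may assume that
$\max(|u|,|v|)=\max(u,v)$. Part~1 gives $\Phi(k,t,u,v)>w^2$ for every
$0<w<\max(u,v)$. If $u,v>0$, it also gives $\Phi(k,t,u,v)<w^2$ for every
$w>\max(u,v)$. Let $w$ tend to $\max(u,v)$. Finally, $uv>0$ holds exactly when
$\tau_P$ lies strictly between $\tau_L$ and $\tau_R$.

\emph{Part 3.} At $k=4/5$, the pairs $(u,v)=(14,9)$ and $(6,11)$ both have
$\Het=100$ and $\Bias=4$. By part~1, the first has the larger score.

\emph{Part 4.} Fix $(k,t)$ and suppose that $\Phi$ is differentiable, hence
continuous, on $(0,\infty)^2$. Put $f(w)=\Phi(k,t,w,w)$. By part~1 and
continuity, $f$ is strictly increasing and $\Phi(k,t,u,v)=f(\max(u,v))$ on this
quadrant. At $(w,w)$, both partial derivatives vanish, as one sees by computing
them from the left. So $f'(w)=0$ for all $w>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:overlap}]
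Suppose that $\gamma$ is the unique maximizer in every such model. For constant
$p$, we have $\Bias=0$ and $\Het(k)=\rho(\gamma,k)^2\Het(\gamma)$, where
$\Het(\gamma)>0$ is arbitrary. Hence $F(\cdot,0)$ is strictly increasing on
$(0,\infty)$, and continuity gives $F(h,0)>F(0,0)$ for all $h>0$.

Now use the propensities $p_A$ and $p_B$ on the two sides of $\gamma$, and let
$m_0=m_1=\gamma^{-1/2}\ind{x\le\gamma}$. A node with a fraction $z$ of its mass
below $\gamma$ has estimate $\gamma^{-1/2}g(z)$, where
$g(z)=z(1-z)(p_A-p_B)/W(z)$ and $W$ is as in the proof of Lemma~\ref{lem:move}.
The model is visible because $g(\gamma)\ne0$. As $\gamma\downarrow0$, the pair
$(\Het,\Bias)$ tends to $(0,0)$ at $k=\gamma$ and to $(2g(1/2)^2,0)$ at
$k=2\gamma$. Thus $F(0,0)\ge F(2g(1/2)^2,0)$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cost}}
\begin{proof}
We choose $\gamma$ first, then $d$, and the remaining propensity parameter last.

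\paragraph{Limiting node estimates}
For a node $e$, let $\theta_j=P(X_j\le\gamma\mid X\in e)$. Within $e$, the
summands of $S$ are independent Bernoulli variables with these means. Put
\[
 g(\theta)=\frac{\theta(1-\theta)}{1+\omega\theta},\qquad\omega\ge0.
\]
We use one of two limits, with $d$ and $\gamma$ fixed.

In the first, $c=0$, $\beta\downarrow0$ and $\omega=0$. Then
$p=\frac12+\beta S/4+O(\beta^2)$, and \eqref{eq:dim} gives
$\bar\tau(e)=\beta\sum_jg(\theta_j)+O(\beta^2)$.

In the second, $\beta$ is fixed, $c\to-\infty$ and $\omega=e^\beta-1$. Then
$e^{-c}p\to e^{\beta S}$ and $1-p\to1$ uniformly, so
\[
 \bar\tau(e)\to\sum_j\Bigl(\frac{(1+\omega)\theta_j}{1+\omega\theta_j}
 -\theta_j\Bigr)=\omega\sum_jg(\theta_j).
\]
In both cases,
\begin{equation}\label{eq:limit}
 \frac{\bar\tau(e)}{b_0}\longrightarrow\frac{\sum_jg(\theta_j)}{d\,g(\gamma)}
 \qquad\text{uniformly over all nodes }e.
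\end{equation}

\paragraph{The first split on a feature}
Consider a node and a feature that none of its ancestors has split. A maximizer
$k$ of $\Phi$ along this feature satisfies
\begin{equation}\label{eq:sandwich}
 \Het(k)+\Bias(k)\ge\sup_{k'}\Het(k').
\end{equation}
This inequality is unaffected when all estimates are multiplied by
$d\,g(\gamma)/b_0$, and we do so for this step. In the limit \eqref{eq:limit},
the other features add a common constant to the three estimates. Apart from that
constant, $\tau_P=g(\gamma)$ and
\[
 (\tau_L,\tau_R)=\begin{cases}
 \bigl(0,\ g(\frac{\gamma-k}{1-k})\bigr),&k\le\gamma,\\[2pt]
 \bigl(g(\gamma/k),\ 0\bigr),&k>\gamma.\end{cases}
\]
Since $0\le g(\theta)\le\theta$, we have $\Bias\le\gamma^2$ for all $k$, and
$\Het\le\gamma^3$ for $k\le\gamma$. For $k>\gamma$,
\[
 \Het=\gamma(1-k)\,G(\gamma/k),\qquad
 G(\theta)=\frac{\theta(1-\theta)^2}{(1+\omega\theta)^2}\le\theta.
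\]
Hence $\Het/\gamma$ and $(\Het+\Bias)/\gamma$ are both within $2\gamma$ of
$G(\min(1,\gamma/k))$. Sufficiently close to the limit \eqref{eq:limit}, they are
within $3\gamma$, uniformly over nodes and $k$.

On $(0,1)$, the derivative of $G$ has the sign of
$1-(3+\omega)\theta-\omega\theta^2$. So $G$ has a unique maximizer $1/\kappa$ on
$[0,1]$, where $\kappa=3+\omega+\omega/\kappa$. In the first limit $\kappa=3$,
and in the second $\kappa>e^\beta+2$. Under the respective assumption on $K$, we
can fix $K'$ with $K<K'<\kappa$. For $\gamma<1/\kappa$, \eqref{eq:sandwich}
implies
\[
 G(\min(1,\gamma/k))\ge G(1/\kappa)-6\gamma.
\]
This forces $k/\gamma\to\kappa$ as $\gamma\downarrow0$. Let
$h(x)=-x\log x-(1-x)\log(1-x)$, and note that $h(K'\gamma)/h(\gamma)\to K'$.
We can therefore fix $\gamma$, independently of $d$, such that
\begin{equation}\label{eq:first}
 h(K'\gamma)>Kh(\gamma)\quad\text{and every such maximizer satisfies }
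 K'\gamma\le k\le\tfrac12.
\end{equation}

\paragraph{Choice of parameters}
Fix $\delta\in(0,1/4)$ with
$K(1+\delta)(\frac12+2\delta)h(\gamma)<(\frac12-\delta)h(K'\gamma)$. Put
\[
 n=\lceil(\tfrac12+2\delta)d\rceil,\qquad V=e^{-n(1+\delta)h(\gamma)},\qquad
 \ell=1+\lceil n/V\rceil.
\]
For all large $d$,
\begin{equation}\label{eq:budget}
 K\log\ell<(\tfrac12-\delta)\,d\,h(K'\gamma).
\end{equation}
Given $d$, take $\beta$ or $c$ close enough to its limit that \eqref{eq:first}
applies and the error in \eqref{eq:limit} is below $\min(\delta,1/(2d))$.

\paragraph{Lower bound}
Take a tree of a $\Phi$-forest with at most $\ell^K$ leaves. Let $J(x)$ be the
number of distinct features split on the path of $x$. By the chain rule, the
entropy of the leaf containing $X$ is $\sum_eP(X\in e)h(k_e)$. Here the sum is
over inner nodes, and $k_e$ is the split fraction. Keeping only nodes that split
a feature for the first time on their path, we obtain from \eqref{eq:first}
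\[
 K\log\ell\ge h(K'\gamma)\,\E J(X).
\]
An unsplit feature has $\theta_j=\gamma$, and $g\ge0$. So \eqref{eq:limit} and
\eqref{eq:budget} give
\[
 \E\hat\tau(X)/b_0\ge1-\delta-\E J(X)/d>\tfrac12.
\]
This holds for every tree, and hence for their average.

\paragraph{Upper bound}
Splitting a new feature at $\gamma$ lowers the limit in \eqref{eq:limit} by
$1/d$ in both children, so this split has $\Phi^*>0$. By
Theorem~\ref{thm:positive}, the $\Phi^*$-tree thus splits every node of depth
less than $d$ at $\gamma$, on a new feature. At depth $i$, the ratio
$\bar\tau(e)/b_0$ is within $\delta$ of $1-i/d$.

Keep the splits of the nodes with depth less than $n$ and volume at least $V$.
There are at most $n/V$ such nodes, so the subtree has at most $\ell$ leaves. In
the full tree, the path of $X$ turns left independently with probability
$\gamma$ at each level. The negative log-volume of its node at depth $n$ is
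therefore a sum of $n$ i.i.d.\ variables with mean $h(\gamma)$. For large $d$,
this volume is at least $V$ with probability at least $1-\delta$. On that event
the path reaches depth $n$ in the subtree. Consequently
\[
 -\delta\le\E\hat\tau(X)/b_0\le1+\delta-(1-\delta)(\tfrac12+2\delta)\le\tfrac12.
 \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}
\begin{proof}
In model \eqref{eq:three}, we have $pm_1=(\frac14,\frac{15}2,-8)$ and
$(1-p)m_0=(0,\frac{15}2,-\frac{15}2)$. Formula \eqref{eq:dim} gives
\[
\begin{array}{c|cccccc}
 e&[0,1]&[0,\frac13]&(\frac13,1]&[0,\frac23]&(\frac23,1]&[0,\frac12]\\[2pt]\hline
 \bar\tau(e)&-1/6&1&-2/5&1/4&-1&74/35
\end{array}
\]
Hence $(u,v)=(7\sqrt2/12,\,7\sqrt2/30)$ at $k=1/3$, and $u=v=5\sqrt2/12$ at
$k=2/3$. All four numbers lie in $(0,1)$. On the other hand,
$u(1/2)=74/35+1/6>2$, and $\rho(\frac12,\frac13)=\rho(\frac12,\frac23)=1/\sqrt2$.
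Part~1 of Theorem~\ref{thm:unique} now applies to both comparisons.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}}
\begin{proof}
We may assume $\delta\le1/4$. Let
$C_j=\{x:x_1,\dots,x_j\in(\frac13,\frac23]\}$, with $C_0=[0,1]^d$. For
$j=0,1,\dots$ we construct step models $M_j$, with thresholds $1/3$ and $2/3$,
that have the following properties.
\begin{enumerate}
\item[(a)] The model depends only on $x_1,\dots,x_j$, is constant on $C_j$, and
has $|p-1/2|<\delta$. The minimum of $\tau$ is attained exactly on $C_j$.
\item[(b)] The least squares tree has $2j+1$ leaves. One of them is $C_j$, and
the model is constant on each.
\item[(c)] Every exact subtree of the $\Phi$-tree has at least $2^j$ leaves
contained in $C_j$.
\end{enumerate}
Start with $p=1/2$ and $m_0=m_1=0$. If we reach $j=d$, or if the $\Phi$-tree of
$M_j$ has no exact subtree, then $M_j$ proves the theorem. Otherwise fix an exact
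subtree $\mathcal T$ for $M_j$.

\paragraph{The next model}
Let $p^\circ,m_0^\circ,m_1^\circ,\tau^\circ$ be the values of $M_j$ on $C_j$. On
the thirds of the coordinate $x_{j+1}$, define $\varphi=(-1,1,0)$ and
$\psi=(0,1,-1)$. For small $\eta>0$, change the model on $C_j$ only, by setting
\[
 p=p^\circ+\eta\varphi,\qquad
 m_1=m_1^\circ+\eta\frac{p^\circ}{p}\psi,\qquad
 m_0=m_0^\circ+\eta\frac{1-p^\circ}{1-p}\psi.
\]
For every node $e\subset C_j$, \eqref{eq:dim} gives
\begin{equation}\label{eq:gadget}
 \bar\tau(e)=\tau^\circ+\eta\psi_e\Bigl(\frac{p^\circ}{p_e}
 -\frac{1-p^\circ}{1-p_e}\Bigr)
 =\tau^\circ-\frac{\eta^2\varphi_e\psi_e}{p_e(1-p_e)}.
\end{equation}
Thus $\tau$ decreases on $C_{j+1}$ and is unchanged elsewhere. This proves (a)
for small $\eta$.

\paragraph{Earlier splits are preserved}
Neither $\mathcal T$ nor the least squares tree of $M_j$ splits feature $j+1$,
since all scores along it are zero. The functions $\varphi$ and $\psi$ integrate
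to zero. So the averages of $p$, $pm_1$ and $(1-p)m_0$ over $x_{j+1}$ are
unchanged. At the nodes of both trees, splits on the other features therefore
keep their scores exactly.

For a split on feature $j+1$, the left and right averages of these three
functions differ from the parent averages by $O(\eta(1-k))$ and $O(\eta k)$,
respectively. The same then holds for the arm means. Hence $\Phi\le C\Phi^*$ and
the least squares score are $O(\eta^2)$, uniformly in $k$. Both trees have
finitely many inner nodes, each with a positive maximal score. For small $\eta$,
all their splits are therefore also made under $M_{j+1}$.

\paragraph{The number of leaves doubles}
Let $e\subset C_j$ be a leaf of $\mathcal T$. On $e$, the new model depends only
on $x_{j+1}$, so only this feature can have a positive score. For $k\le1/3$, the
average of $\psi$ is zero in the parent and both children. For $k\ge2/3$, the
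same holds for $\varphi$. In both ranges, \eqref{eq:gadget} gives
$\Phi^*(k)=0$, and so $\Phi(k)=0$.

At $k=2/5$, the integrals of $\varphi$ and $\psi$ over $[0,k]$ are non-zero, and
their integrals over $(k,1]$ are the negatives of these. Let $p_L,p_R$ be the
child propensities, which lie in $[\frac14,\frac34]$. Then
\[
 \frac{\tau_L-\tau^\circ}{\tau_R-\tau^\circ}
 =\frac{(1-k)^2\,p_R(1-p_R)}{k^2\,p_L(1-p_L)}\ge\frac94\cdot\frac34>1.
\]
So $\tau_L\ne\tau_R$ and $\Phi(2/5)>0$. The $\Phi$-tree thus splits $e$ strictly
between $1/3$ and $2/3$, and both children meet $C_{j+1}$ in positive volume.

The new $\tau$ is non-constant on $e$ and on all its ancestors. Any exact subtree
for $M_{j+1}$ must therefore contain both children of $e$. At or below each
child, it has a leaf that meets $C_{j+1}$ in positive volume. This leaf lies in
$C_{j+1}$, by (a) and because $\tau$ is constant on it. There are at least $2^j$
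choices of $e$, which proves (c).

\paragraph{Least squares adds two leaves}
Only its leaf $C_j$ is affected, and only feature $j+1$ matters there. Let
$w_a(k)=P(T=a,\text{left})$ and $s_a(k)=\E[Y\ind{T=a,\,\text{left}}]$, both
conditional on the node. The least squares score is
\[
 \sum_{a=0}^1\Bigl(\frac{s_a(k)^2}{w_a(k)}
 +\frac{(s_a(1)-s_a(k))^2}{w_a(1)-w_a(k)}-\frac{s_a(1)^2}{w_a(1)}\Bigr).
\]
It tends to zero at both ends of the node. It is convex between thresholds,
because $s_a$ and $w_a$ are affine there and $(s,w)\mapsto s^2/w$ is convex. It
is positive exactly when some arm mean differs between the children.

On $C_j$, the score is zero at $1/3$ and positive at $2/3$. Its unique maximizer
is therefore $2/3$. In the left child, $m_1$ jumps at $x_{j+1}=1/3$, which is the
unique maximizer for the same reason. The model is constant on the three
resulting nodes, and the middle one is $C_{j+1}$. This proves (b) and completes
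the induction.
\end{proof}
\end{document}
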